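\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\brho}{\bm{\rho}}
\newcommand{\brhos}{\bm{\rho}_{\star}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bD}{\bm{D}}
\newcommand{\bE}{\bm{E}}
\newcommand{\bH}{\bm{H}}
\newcommand{\bI}{\bm{I}}
\newcommand{\bM}{\bm{M}}
\newcommand{\bP}{\bm{P}}
\newcommand{\bS}{\bm{S}}
\newcommand{\bU}{\bm{U}}
\newcommand{\bV}{\bm{V}}
\newcommand{\bW}{\bm{W}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\nrm}[1]{\lVert #1\rVert}
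\newcommand{\fro}[1]{\lVert #1\rVert_{\mathrm F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Convergence Proof for Online Quantum State Tomography\\ via Moment Contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Cai, Jiao, Li, Lu, Yang and You on online quantum state tomography (QST). The theorem says that mini-batch stochastic gradient descent (SGD), started near a low-rank state and fed finite-shot Pauli data, converges geometrically to the noise level with high probability. We show that one round of SGD contracts a high moment of the error, so that the theorem follows from Markov's inequality. The contraction comes from one elementary descent inequality, applied first to the noiseless update and then to each measurement shot. The convergence proof needs no martingale concentration inequality and no tail bound for the shot noise. It has explicit constants, removes the restriction on the condition number, and allows larger batches and fewer shots.
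\end{abstract}

\section{Introduction}

\subsection{Background}
The task in quantum state tomography is to estimate a density matrix $\brhos\in\bC^{d\times d}$, $d=2^n$, from measurements. When $\brhos$ has small rank $r$, a small fraction of the $d^2$ Pauli observables determines it~\cite{gross}, and it can be recovered by gradient descent on a factor $\bU\in\bC^{d\times r}$ of the estimate $\bU\bU^\dagger$~\cite{kyrillidis}. Cai, Jiao, Li, Lu, Yang and You~\cite{cai} analyzed the online version of this method, in which each update sees only $B$ fresh observables, each measured $L$ times. A Riemannian online method for matrix product operators was later studied in~\cite{mpo}.

The error contracts only near $\brhos$, and only on average. The main work is therefore to show that the random iterates stay near $\brhos$ and follow their expected decay. The proof in~\cite{cai}, like that of Jin, Kakade and Netrapalli~\cite{jin} for matrix completion, collects the fluctuations of all rounds in a geometrically weighted martingale and applies a Bernstein inequality to it. This takes a tail bound for the shot noise, fourth moments of the gradient, a conditional moment generating function, and estimates of several weighted sums along the trajectory~\cite[Lemmas~2--7 and Section~5.7]{cai}. We know of no other proof of the theorem. General frameworks for the concentration of stochastic iterations exist~\cite{chou,madden,chen,pham,bonnerjee}, but a proof through them would rest on both a general concentration theorem and a verification of its noise hypotheses.

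The closest precedent for our approach is the analysis of Oja's algorithm by Huang, Niles-Weed and Ward~\cite{oja}, which builds on~\cite{products}. They prove a recursion for a high moment of the error, restricted to a good event, and finish with Markov's inequality. We take this plan from them. Moment contraction has also been used for linear stochastic approximation~\cite{durmus} and for SGD under interpolation~\cite{galli}. What we add is a one-round estimate that makes the plan work for Pauli sampling with shot noise.

\subsection{Main Results}
Let $\lambda_1\ge\dots\ge\lambda_r>0$ be the nonzero eigenvalues of $\brhos$, and let $\kappa=\lambda_1/\lambda_r$. The following statement contains~\cite[Theorem~1]{cai}.

\begin{theorem}[Informal]\label{thm:informal}
Let $0<\epsilon<1$, $0<\varepsilon_0\le\min\{\epsilon,\lambda_r\}/2$, $B\le\min\{40\kappa,d\}$ and $L\ge112\varepsilon_0^{-2}d\log d$. Started at Frobenius distance at most $\lambda_r/3$ from $\brhos$, mini-batch SGD with a suitable step size has these properties:
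\begin{itemize}
\item one round costs $\cO(Brd)$ arithmetic operations;
\item after $T=\cO(B^{-1}\kappa^2rd\log d\log\frac1\epsilon)$ rounds, $\fro{\brho_T-\brhos}\le\epsilon$ with probability at least $1-T/d^{10}$;
\item it uses $\cO(\kappa^2rd\log d\max\{r,\log\frac1\epsilon\})$ observables, including those of a spectral method that finds the starting point with probability at least $1-d^{-10}$.
\end{itemize}
\end{theorem}

The formal version is~\cite[Theorem~4]{cai}. We obtain it in Corollary~\ref{cor:cai}, as a special case of Theorem~\ref{thm:prob}. The algorithm, the starting region and the error bound are the same as in~\cite{cai}, and Table~\ref{tab:comparison} compares the rest. The other results of~\cite{cai}, such as its online initializer for pure states, are neither used nor reproved here.

\begin{table}[ht]
\centering\small
\caption{The two convergence theorems. The right column takes $p=10\log_2d$.}\label{tab:comparison}
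\smallskip
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lcc}
\toprule
& \cite[Theorem~4]{cai} & Theorem~\ref{thm:prob}\\
\midrule
Condition number & $\kappa\le\sqrt{dr}$ & arbitrary\\
Batch size, at most & $\min\{40\kappa^{2/3},d\}$ & $d$\\
Shots, at least & $112\varepsilon_0^{-2}d\log d$ & $\max\{\varepsilon_0^{-2}d,\,p\}$\\
Step size, at most & $c_2/(\kappa r\lambda_1\log d)$ & $10^{-4}/(p\max\{\kappa,B\sqrt{r\lambda_1}\})$\\
Failure probability & $3T/d^{10}$ & $T/d^{10}$\\
Concentration tools & Hoeffding, McDiarmid, Azuma--Bernstein & Markov\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Overview of the analysis}

\paragraph{Road map}
Let $e_t$ be the Frobenius error after $t$ rounds. The bound to be proved is $e_t^2\le b_t$, where $b_0=2e_0^2$ and $b_{t+1}=(1-\gamma)b_t+\gamma\varepsilon_0^2$ for a rate $\gamma$. We show that, up to the first violation of this bound, the $p$-th moment norm of $e_t^2$ obeys the recursion for $b_t/2$. The first violation therefore occurs in any given round with probability at most $2^{-p}$.

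\paragraph{Key ingredients}
The uniform smoothness inequality used in~\cite{oja,products} charges a random step for its $p$-th moment. With Pauli observables and $p$ of order $\log d$, this can lose a factor of $d$: for an error matrix $\bE$, the squared residual $\ip{\bA}{\bE}^2$ has mean $\fro{\bE}^2/d$, but can be as large as $\fro{\bE}^2$ or more. Lemma~\ref{lem:descent} charges only for the \emph{second} moment, provided that the step changes the objective by at most a fraction $1/p$ of its value.

The noiseless update meets this proviso because it is proportional to the current error. The shot noise of a whole round need not meet it. We therefore add the $BL$ shots one at a time. Each of them meets the proviso once a small constant $\delta$ is added to the objective, and together they cost another $\delta$. Thus the same lemma handles both sources of randomness.

\section{Preliminaries}
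We write $\nrm{\cdot}$ and $\fro{\cdot}$ for the spectral and Frobenius norms, $\ip{\bM}{\bM'}=\Tr(\bM^\dagger\bM')$, and $\log$ for the natural logarithm. Since $\Tr\brhos=1$, we have $\lambda_r\le1/r\le\lambda_1$.

The $d^2$ Pauli observables $\{I,X,Y,Z\}^{\otimes n}$, $n\ge1$, are Hermitian and unitary, and they form an orthogonal basis of $\bC^{d\times d}$. Hence a uniformly random Pauli observable $\bA$ and a fixed Hermitian matrix $\bM$ satisfy
\begin{equation}\label{eq:pauli}
\E[\ip{\bA}{\bM}\bA]=\frac{\bM}{d},\qquad
\E\ip{\bA}{\bM}^2=\frac{\fro{\bM}^2}{d},\qquad
|\ip{\bA}{\bM}|\le\sqrt{\operatorname{rank}\bM}\,\fro{\bM}.
\end{equation}

For a real random variable $X$ and $p\ge1$, put $\nrm{X}_p=(\E|X|^p)^{1/p}$ and $\nrm{X}_{p\mid\mathcal G}=\E[|X|^p\mid\mathcal G]^{1/p}$. For $X,Y\ge0$ and a constant $a\ge0$, the tower property and the triangle inequality give
\begin{equation}\label{eq:chain}
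\nrm{X}_{p\mid\mathcal G}\le Y+a\quad\Longrightarrow\quad\nrm{X}_p\le\nrm{Y}_p+a.
\end{equation}

\section{Convergence of Mini-batch SGD for Online QST}
We recall the algorithm of~\cite{cai}. Round $t$ draws $B$ independent uniform Pauli observables $\bA_{t,1},\dots,\bA_{t,B}$ and measures each on $L$ fresh copies of $\brhos$. Given the past and these observables, the $BL$ outcomes, called shots, are independent signs, and those for $\bA_{t,k}$ have mean $\ip{\bA_{t,k}}{\brhos}$. With $y_{t,k}$ the average of the $L$ shots for $\bA_{t,k}$, the update is
\begin{equation}\label{eq:sgd}
\bU_t=\bU_{t-1}-\eta\sum_{k=1}^B\bigl(\ip{\bA_{t,k}}{\bU_{t-1}\bU_{t-1}^\dagger}-y_{t,k}\bigr)\bA_{t,k}\bU_{t-1}.
\end{equation}
We regard $\bU_0\in\bC^{d\times r}$ as fixed, let $\cF_t$ be the $\sigma$-algebra of the first $t$ rounds, and set
\[
\brho_t=\bU_t\bU_t^\dagger,\qquad e_t=\fro{\brho_t-\brhos},\qquad \gamma=\frac{\eta B\lambda_r}{4d}.
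\]
For a real $p\ge1$ and a noise level $\varepsilon_0>0$, our conditions on the parameters are
\begin{equation}\label{eq:cond}
B\le d,\qquad L\ge\max\{\varepsilon_0^{-2}d,\,p\},\qquad
0<\eta\le\frac{10^{-4}}{p\max\{\kappa,\,B\sqrt{r\lambda_1}\}}.
\end{equation}
They imply $\eta B\le10^{-4}$, and so $0<\gamma<1/2$.

\subsection{Moment convergence}
The right-hand side below is that of the bound in expectation in~\cite[Theorem~3]{cai}. Under~\eqref{eq:cond} it also bounds the $p$-th moment norm.

\begin{theorem}\label{thm:moment}
Assume~\eqref{eq:cond}. On the event $e_t\le\lambda_r/2$,
\[
\nrm{e_{t+1}^2}_{p\mid\cF_t}\le(1-2\gamma)e_t^2+\frac{\gamma\varepsilon_0^2}{2}.
\]
\end{theorem}
\begin{proof}
See Section~\ref{sec:moment}.
\end{proof}

\subsection{High-probability convergence}

\begin{theorem}\label{thm:prob}
Assume~\eqref{eq:cond}, $\varepsilon_0\le\lambda_r/2$ and $e_0\le\lambda_r/3$. For every $T\ge1$, with probability at least $1-2^{-p}T$,
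\begin{equation}\label{eq:main}
e_t^2\le2(1-\gamma)^te_0^2+\bigl[1-(1-\gamma)^t\bigr]\varepsilon_0^2\qquad\text{for all }t\le T.
\end{equation}
\end{theorem}
\begin{proof}
See Section~\ref{sec:prob}.
\end{proof}

Since $\kappa^{2/3}\le\kappa$, the next statement contains~\cite[Theorem~4]{cai}.

\begin{corollary}[Formal version of Theorem~\ref{thm:informal}]\label{cor:cai}
Let $c_2=10^{-7}$. Suppose that $e_0\le\lambda_r/3$, $0<\varepsilon_0\le\lambda_r/2$, $L\ge112\varepsilon_0^{-2}d\log d$, $B\le\min\{40\kappa,d\}$ and $0<\eta\le c_2/(\kappa r\lambda_1\log d)$. Then~\eqref{eq:main} holds with probability at least $1-T/d^{10}$.
\end{corollary}
\begin{proof}
Take $p=10\log_2d\le15\log d$, so that $2^{-p}=d^{-10}$ and $L\ge\max\{\varepsilon_0^{-2}d,p\}$. Since $r\lambda_1\ge1$,
\[
\eta p\max\{\kappa,B\sqrt{r\lambda_1}\}\le40\eta p\kappa r\lambda_1\le600c_2\le10^{-4}.
\]
Thus~\eqref{eq:cond} holds and Theorem~\ref{thm:prob} applies.
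\end{proof}

\begin{remark}
For $B\le\min\{\kappa/\sqrt{r\lambda_1},d\}$, a range that includes $B=1$, Theorem~\ref{thm:prob} allows a step size of order $1/(\kappa\log d)$. This divides the bound on the number of rounds in Theorem~\ref{thm:informal} by $r\lambda_1$, which is of order $r$ for a state with one dominant eigenvalue.
\end{remark}

\section{Proofs}
Sections~\ref{sec:lemmas}--\ref{sec:prob} contain the whole convergence proof. Section~\ref{sec:informal} derives the resource counts in Theorem~\ref{thm:informal}.

\subsection{Key lemmas}\label{sec:lemmas}
The first lemma is a local Polyak--\L ojasiewicz inequality. Versions of it appear in~\cite{jin} and~\cite[Lemma~3]{cai}; the proof here avoids principal angles.

\begin{lemma}\label{lem:pl}
Let $\bU\in\bC^{d\times r}$ and $\bE=\bU\bU^\dagger-\brhos$, and suppose that $e=\fro{\bE}\le\lambda_r/2$. Then
\[
\nrm{\bU}^2\le\tfrac32\lambda_1,\qquad\fro{\bU}^2\le\tfrac32,\qquad\fro{\bE\bU}^2\ge\tfrac16\lambda_re^2.
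\]
\end{lemma}
\begin{proof}
By Weyl's inequality, the $i$-th eigenvalue of $\brho=\bU\bU^\dagger$ lies in $[\lambda_i/2,3\lambda_i/2]$ for $i\le r$. The other eigenvalues vanish, so the first two bounds follow. Moreover, the orthogonal projections $\bP,\bP_\star$ onto the ranges of $\brho,\brhos$ satisfy $\lambda_r(\bP+\bP_\star)\preceq2\brho+\brhos=3\brho-\bE$. Since $\bE(\bI-\bP)=-\brhos(\bI-\bP)=\bP_\star\bE(\bI-\bP)$,
\[
e^2=\fro{\bE\bP}^2+\fro{\bE(\bI-\bP)}^2\le\fro{\bE\bP}^2+\fro{\bP_\star\bE}^2=\Tr\bigl(\bE^2(\bP+\bP_\star)\bigr).
\]
Hence $\lambda_re^2\le\Tr(\bE^2(3\brho-\bE))\le3\fro{\bE\bU}^2+e^3$, and $e^3\le\lambda_re^2/2$.
\end{proof}

The second lemma is the usual descent inequality, with a $p$-th moment norm on the left in place of the mean. Like the standard proof of Bernstein's inequality, it uses $\exp(u)\le1+u+u^2$ for $|u|\le1$.

\begin{lemma}\label{lem:descent}
Let $p\ge1$, $\delta>0$, $K=84p\lambda_1$ and $F(\bW)=\fro{\bW\bW^\dagger-\brhos}^2+\delta$. Let $\bW\in\bC^{d\times r}$ be fixed and $\bV\in\bC^{d\times r}$ be random. Suppose that, almost surely,
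\[
\text{\rm(a)}\quad\nrm{\bW}^2,\ \nrm{\bW+\bV}^2\le2\lambda_1,
\qquad\qquad
\text{\rm(b)}\quad pK\fro{\bV}^2\le F(\bW).
\]
Then, with $\bE=\bW\bW^\dagger-\brhos$,
\[
\nrm{F(\bW+\bV)}_p\le F(\bW)+4\Re\ip{\bE\bW}{\E\bV}+K\,\E\fro{\bV}^2.
\]
\end{lemma}
\begin{proof}
Write $F_0=F(\bW)$. The step changes $\bW\bW^\dagger$ by $\bD=(\bW+\bV)\bV^\dagger+\bV\bW^\dagger$, so it changes $F$ by $\Delta=2\ip{\bE}{\bD}+\fro{\bD}^2$. By (a) and (b), $\fro{\bD}^2\le8\lambda_1\fro{\bV}^2\le F_0/(9p^2)$. Also $\bE\preceq\bW\bW^\dagger\preceq2\lambda_1\bI$. Therefore
\begin{align*}
\Delta&=4\Re\ip{\bE\bW}{\bV}+2\ip{\bE}{\bV\bV^\dagger}+\fro{\bD}^2\le4\Re\ip{\bE\bW}{\bV}+12\lambda_1\fro{\bV}^2,\\
\Delta^2&\le\bigl(2\sqrt{F_0}+\fro{\bD}\bigr)^2\fro{\bD}^2\le9F_0\fro{\bD}^2\le72\lambda_1F_0\fro{\bV}^2\le F_0^2/p^2.
\end{align*}
So $x=\Delta/F_0$ satisfies $|px|\le1$, and $(1+x)^p\le\exp(px)\le1+p(x+px^2)$. Take expectations and use $a^{1/p}\le1+(a-1)/p$ for $a\ge0$. This gives
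\[
\nrm{F(\bW+\bV)}_p=F_0\nrm{1+x}_p\le F_0+\E\Delta+\frac{p\,\E\Delta^2}{F_0}.
\]
Now insert the bounds on $\Delta$ and $\Delta^2$, and note that $(12+72p)\lambda_1\le K$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:moment}}\label{sec:moment}
\begin{proof}
Condition on $\cF_t$ throughout, and write $\bU=\bU_t$, $\bE=\brho_t-\brhos$, $e=e_t$ and $\bA_k=\bA_{t+1,k}$. We use Lemma~\ref{lem:descent} with $\delta=6K\eta^2B/L$. By~\eqref{eq:cond},
\begin{equation}\label{eq:small}
\frac{3K\eta^2B}{d}=1008\,p\eta\kappa\,\gamma\le\frac\gamma8,
\qquad\text{and hence}\qquad
\delta\le\frac{\gamma d}{4L}\le\frac{\gamma\varepsilon_0^2}{4}.
\end{equation}
Number the shots of the round by $i=1,\dots,BL$. Let $\bA_{k(i)}$ be the observable of shot $i$, and let $\xi_i\in[-2,2]$ be its outcome minus $\ip{\bA_{k(i)}}{\brhos}$. The update~\eqref{eq:sgd} says that $\bU_{t+1}=\bW_{BL}$, where
\[
\bW_i=\bU+\bV_0+\dots+\bV_i,\qquad
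\bV_0=-\eta\sum_{k=1}^B\ip{\bA_k}{\bE}\bA_k\bU,\qquad
\bV_i=\frac{\eta\xi_i}{L}\bA_{k(i)}\bU\quad(i\ge1).
\]
By~\eqref{eq:pauli}, $|\ip{\bA_k}{\bE}|\le\sqrt{2r}\,e\le1$. Thus $\bW_i=(\bI+\bH_i)\bU$ with $\nrm{\bH_i}\le3\eta B\le3\cdot10^{-4}$. Since $\nrm{\bU}^2\le\frac32\lambda_1$, condition (a) holds at every one of these steps.

\emph{The noiseless step.} Lemma~\ref{lem:pl} gives $\fro{\bA_k\bU}^2=\fro{\bU}^2\le\frac32$, so $\fro{\bV_0}^2\le3\eta^2B^2re^2$. Condition (b) follows, because $pK\fro{\bV_0}^2\le252(p\eta B)^2r\lambda_1e^2\le e^2$. The summands of $\bV_0$ are independent, so~\eqref{eq:pauli} and $B\le d$ give
\[
\E\bV_0=-\frac{\eta B}{d}\bE\bU,\qquad
\E\fro{\bV_0}^2\le\fro{\E\bV_0}^2+\frac{\eta^2B}{d}e^2\fro{\bU}^2\le\frac{3\eta^2B}{d}e^2.
\]
By Lemma~\ref{lem:descent}, then~\eqref{eq:small} and Lemma~\ref{lem:pl},
\[
\nrm{F(\bW_0)}_p\le e^2+\delta-\frac{4\eta B}{d}\fro{\bE\bU}^2+\frac\gamma8e^2
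\le\Bigl(1-\frac{8\gamma}{3}+\frac\gamma8\Bigr)e^2+\delta\le(1-2\gamma)e^2+\delta.
\]

\emph{The shots.} Let $i\ge1$. Given the observables and the earlier shots, $\bW_{i-1}$ is fixed and $\bV_i$ has mean zero. Also $K\fro{\bV_i}^2\le6K\eta^2/L^2=\delta/(BL)$, which implies (b) because $p\le L$ and $F\ge\delta$. Applying Lemma~\ref{lem:descent} conditionally, and then~\eqref{eq:chain}, we get
\[
\nrm{F(\bW_i)}_p\le\nrm{F(\bW_{i-1})}_p+\frac{\delta}{BL}.
\]
Summing over the $BL$ shots gives $\nrm{e_{t+1}^2}_p\le\nrm{F(\bW_{BL})}_p\le(1-2\gamma)e^2+2\delta$, and $2\delta\le\gamma\varepsilon_0^2/2$ by~\eqref{eq:small}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:prob}}\label{sec:prob}
\begin{proof}
Let $b_t$ be the right-hand side of~\eqref{eq:main}, so that $b_0=2e_0^2$ and $b_{t+1}=(1-\gamma)b_t+\gamma\varepsilon_0^2>0$. As a convex combination of $2e_0^2$ and $\varepsilon_0^2$, it is at most $\lambda_r^2/4$. Let $\tau=\inf\{t:e_t^2>b_t\}\ge1$ and $X_t=e_t^2\,\mathbf 1_{\{\tau\ge t\}}$.

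The event $\{\tau>t\}$ belongs to $\cF_t$. On it, $X_t=e_t^2\le\lambda_r^2/4$, and off it, $X_{t+1}=0$. Theorem~\ref{thm:moment} and~\eqref{eq:chain} therefore give
\[
\nrm{X_{t+1}}_p\le(1-\gamma)\nrm{X_t}_p+\frac{\gamma\varepsilon_0^2}{2}.
\]
Since $X_0=b_0/2$, induction yields $\nrm{X_t}_p\le b_t/2$ for all $t$. By Markov's inequality,
\[
\Prob(\tau\le T)=\sum_{t=1}^T\Prob(X_t>b_t)\le\sum_{t=1}^T\frac{\nrm{X_t}_p^p}{b_t^p}\le2^{-p}T.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:informal}}\label{sec:informal}
These counts, including the spectral initializer, follow~\cite[Section~3.2]{cai}. We include them so that the informal statement is proved in full.

\begin{proof}
A Pauli observable has one nonzero entry per row, and expanding the Kronecker product lists these entries in $\cO(d)$ operations. So $\bA\bU$ and $\ip{\bA}{\bU\bU^\dagger}=\ip{\bU}{\bA\bU}$ cost $\cO(rd)$ operations, and a round costs $\cO(Brd)$.

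If $\epsilon\ge1/3$, no round is needed. Otherwise take $\eta=c_2/(\kappa r\lambda_1\log d)$, so that $\gamma=c_2B/(4\kappa^2rd\log d)$, and take $T=\lceil2\gamma^{-1}\log\frac1\epsilon\rceil$. Corollary~\ref{cor:cai} gives $e_T^2\le2\epsilon^2/9+\epsilon^2/4\le\epsilon^2$ with the stated probability. These rounds use $BT=\cO(\kappa^2rd\log d\log\frac1\epsilon)$ observables.

If a starting point is not given, draw $m$ further independent pairs $(\bA_j,y_j)$ with $L$ shots each, and let $\bS=\frac1m\sum_jdy_j\bA_j$. By~\eqref{eq:pauli}, the Hermitian matrices $\bZ_j=dy_j\bA_j-\brhos$ are centered and satisfy
\[
\nrm{\bZ_j}\le R:=2d,\qquad
\nrm{\E\bZ_j^2}\le d^2\,\E y_j^2\le d\fro{\brhos}^2+d^2/L\le v:=2dr\lambda_1^2.
\]
For independent centered Hermitian $d\times d$ matrices with these two bounds, the matrix Bernstein inequality~\cite[Theorem~1.4]{tropp} states that
\[
\Prob\Bigl(\Bigl\lVert\frac1m\sum_{j=1}^m\bZ_j\Bigr\rVert\ge s\Bigr)\le2d\exp\Bigl(-\frac{ms^2/2}{v+Rs/3}\Bigr).
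\]
For $s=\lambda_r/(6\sqrt{2r})$, both $v/s^2$ and $R/s$ are $\cO(\kappa^2r^2d)$, since $1/\lambda_r\le\kappa r$. So some $m=\cO(\kappa^2r^2d\log d)$ ensures $\nrm{\bS-\brhos}\le s$ with probability at least $1-d^{-10}$. By Weyl's inequality, the $r$ largest eigenvalues of $\bS$ are then positive, and the others have modulus at most $s$. Discarding the latter leaves a matrix $\brho_0=\bU_0\bU_0^\dagger$ with $\nrm{\brho_0-\brhos}\le2s$, and hence $e_0\le2s\sqrt{2r}=\lambda_r/3$.
\end{proof}

\end{document}
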